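# The Size and Shape of the Spectrum of a Co-tree

Claude

*Autonomous unpublished manuscript*

*Abstract*—The universal predictor for the order model over a finite co-tree is a mixture of uniform distributions on left sections. The nodes that take part in the mixture form the spectrum. We ask how small the spectrum can be. If the co-tree has $n$ nodes, $w$ of them minimal, then the spectrum has at least $n/w^{\theta-1}$ nodes and at least $n^{1/\theta}$ nodes, where $\theta=2.4213\ldots$ is the positive root of $2^\theta=2+2\theta\ln 2$. Both exponents are best possible. For each fixed Rényi order $0<\alpha<\infty$ we determine the least size of the spectrum for all $n$ and $w$, up to a factor depending only on $\alpha$. The exponent has three regimes, which meet at $\alpha=2/3$ and $\alpha=3/2$. For ordinary redundancy we also prove the conjecture of Petersen and Topsøe that every $\Gamma$-diagram comes from a co-tree with uniform branching, and show that a co-tree of tower size may be needed.

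*Index terms*—Capacity-achieving distribution, co-tree, Rényi divergence, spectrum, universal predictor.

### CONTENTS

I. The Problem
II. Motivation
III. Relativization for all orders
IV. An entropy inequality
V. Counting the active nodes
VI. Co-trees with small spectrum
VII. Realization of $\Gamma$-diagrams
VIII. Conclusions and final comments
Appendix
References

## I. THE PROBLEM

We use the terminology of Petersen and Topsøe [1]. In a *co-tree* $\Lambda$, always finite, each non-maximal node $a$ has exactly one immediate successor $a^+$. Write $a^\downarrow=\{b\mid b\le a\}$ for the *left section* of $a$, put $N(a)=|a^\downarrow|$, and let $U_a$ be the uniform distribution on $a^\downarrow$. The co-tree is *suspended* if it has a single maximal node, its *top-node*. Its *width* is the number of minimal nodes.

The *order model* $\mathcal P$ consists of the distributions with $P(a)\ge P(b)$ for $a\le b$. With the convention $P(a^+)=0$ for maximal $a$, each of them decomposes as

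$$P=\sum_a N(a)\bigl(P(a)-P(a^+)\bigr)U_a. \tag{1}$$

The *universal predictor* $P^*$ is the distribution $Q$ that minimizes $\max_{P\in\mathcal P}D(P\|Q)$. It belongs to $\mathcal P$. A node is *active* if it has positive weight in the decomposition (1) of $P^*$, and the active nodes form the *spectrum* $\sigma(\Lambda)$.

In a chain all nodes are active, by a theorem of Ryabko [2]. Branching changes this. Place a chain of three nodes above two minimal nodes. Then $P^*$ is proportional to $1$ on the minimal nodes and to $5^{-5/3}$ on the other three, so only three of the five nodes are active. Two copies of this co-tree can in turn be placed below a chain of 17 nodes, of which only the last is active. Table I shows how the construction continues.

| width | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| nodes | 1 | 5 | 27 | 145 |
| active nodes | 1 | 3 | 7 | 15 |

*Table I. Some co-trees with few active nodes.*

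Our question is how far this can go: *how few active nodes can a co-tree with $n$ nodes have?*

We treat it for every Rényi divergence

$$D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\sum_a P(a)^\alpha Q(a)^{1-\alpha},\qquad 0<\alpha<\infty,$$

with $D_1=D$. The universal predictor of order $\alpha$ is again unique and in $\mathcal P$ (Proposition 3.1), so (1) defines a spectrum $\sigma_\alpha(\Lambda)$. Let $s_\alpha(n,w)$ be the least value of $|\sigma_\alpha(\Lambda)|$ over co-trees with $n$ nodes and width $w$.

For $0\le y\le1$ put

$$\eta(y)=\frac{\alpha y-y^\alpha}{\alpha-1},\qquad \eta(y)=y(1-\ln y)\ \text{ if }\alpha=1.$$

This function increases strictly from $0$ to $1$. Define

$$\theta=\theta(\alpha)=\begin{cases}2/\alpha, & 0<\alpha\le 2/3,\\ \text{the solution of }\eta(2^{-\theta})=1/2, & 2/3\le\alpha\le3/2,\\ 2, & \alpha\ge3/2.\end{cases} \tag{2}$$

The cases agree where they overlap. Theorems 5.1 and 6.1 give the answer:

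$$s_\alpha(n,w)\asymp w+\frac{n}{w^{\theta-1}},\qquad \min_w s_\alpha(n,w)\asymp n^{1/\theta},$$

with constants depending only on $\alpha$. For ordinary redundancy, $1/\theta=0.41299\ldots$, and the construction of Table I is optimal up to a constant factor.

## II. MOTIVATION

Finding the spectrum is the heart of the algorithm in [1]. The link with isotone regression, for which there is a fast algorithm of Pardalos and Xue [3], was developed by Topsøe [4]. These methods compute the spectrum of a given co-tree. The general information in [1] about its size is that, for $\alpha=1$, all minimal and maximal nodes are active. That paper also shows that activity cannot be decided locally, since a node may "overshadow" parts of the co-tree far below it. To our knowledge, the limits of this effect have not been studied. Our bound extends Ryabko's theorem, which is the case $w=1$: in co-trees of bounded width, a fixed fraction of the nodes is active.

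A second reason comes from channel coding. As noted in [1], $\sigma(\Lambda)$ is the support of the capacity-achieving input of the channel $a\mapsto U_a$. Lower bounds on such supports have been studied recently for the binomial channel [5] and the amplitude-constrained Gaussian channel [6]. The general lower bound is the exponential of the capacity. For a chain it is only of order $\ln n$. Co-trees form a large class of channels for which the least support size can be found up to a constant factor.

Thirdly, the closing section of [1] suggests replacing the logarithm by other functions. Rényi divergence is the natural choice; see [7], [8] for its role in universal coding. It also explains why the Shannon exponent is delicate. At $\alpha=3/2$ and $\alpha=2/3$ the inequality behind our bound becomes an identity for all ways of merging two co-trees, and $\alpha=1$ lies between these values.

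## III. RELATIVIZATION FOR ALL ORDERS

Fix $\alpha$ and put

$$f(x)=\frac{x^\alpha-x}{\alpha-1},\qquad f(x)=x\ln x\ \text{ if }\alpha=1.$$

Let $L=1/(1-\alpha)$ for $\alpha<1$ and $L=\infty$ otherwise. The function $f$ is strictly convex, with $f(0)=f(1)=0$, $f'(1)=1$ and $f'<L$. In particular it is superadditive.

Given a predictor $Q$ and a number $R$, put $q=e^RQ$ and

$$\phi=\frac{q^{1-\alpha}-1}{\alpha-1},\qquad \phi=-\ln q\ \text{ if }\alpha=1.$$

For $\alpha\ge1$ we need only consider $Q>0$. The possible values of $\phi$ fill an interval $J$. It is $(-\infty,L]$ for $\alpha<1$, the real line for $\alpha=1$, and $(-1/(\alpha-1),\infty)$ for $\alpha>1$.

Write $\phi(S)=\sum_{b\in S}\phi(b)$. Direct substitution shows that $D_\alpha(U_a\|Q)\le R$ is equivalent to

$$\phi(a^\downarrow)\le f(N(a)). \tag{3}$$

Call $\phi$ *feasible* if (3) holds for all $a$, and call $a$ *tight* if it holds with equality. For maximal $a$ we set $\phi(a^+)=L$.

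The *relativized universal code* $\phi^*$ corresponds to the universal predictor and the minimax redundancy. For $\alpha=1$ its characterization is [1, Proposition 5.1]. The same Kuhn–Tucker argument works for all orders.

*Proposition 3.1:* The universal predictor of order $\alpha$ is unique and belongs to $\mathcal P$. A function $\phi:\Lambda\to J$ equals $\phi^*$ if and only if

(i) $\phi$ is feasible,

(ii) $\phi(a)\le\phi(a^+)$ for all $a$, and

(iii) every $a$ with $\phi(a)<\phi(a^+)$ is tight.

Moreover, $\sigma_\alpha(\Lambda)=\{a\mid\phi^*(a)<\phi^*(a^+)\}$. *[Proof in appendix]*

Thus the spectrum of a disjoint union is the union of the spectra. On a chain, the $i$th node from the bottom has $\phi^*=f(i)-f(i-1)$, and all nodes are active. For $\alpha<1$ a maximal node may have probability zero and be inactive.

*Remark.* A tight node need not be active. Let $\alpha=1$, and let a *star* be a node placed above an antichain. Place a top-node above three stars with $16$, $8$ and $4$ nodes and three further minimal nodes. By Proposition 3.1, $\phi^*/\ln2$ is $64$ at the top-node, $64$, $24$ and $8$ at the tops of the stars, and $0$ elsewhere. All nodes are tight, but the top of the largest star is inactive. So [1, Proposition 5.3] fails, and the sets $\sigma(\Lambda)$ and $\overline\sigma(\Lambda)$ of that paper can differ. Our arguments allow such ties.

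## IV. AN ENTROPY INEQUALITY

The function $\eta$ enters through the tangents of $f$. For $0\le u\le x$ and $x>0$,

$$uf'(x)-f(u)=x^\alpha\,\eta(u/x). \tag{4}$$

The exponent $\theta$ enters through the next lemma.

*Lemma 4.1:* Let $y_1,\dots,y_m\in[0,1]$. If $\sum_i\eta(y_i)\ge1$, then $\sum_i y_i^{1/\theta}\ge1$. *[Proof in appendix]*

For $\alpha=1$ this amounts to the inequality

$$-\theta\sum_i z_i^\theta\ln z_i\le 1-\sum_i z_i^\theta$$

for all probability vectors $z$. Equality holds both at $(1,0)$ and at $(\frac12,\frac12)$.

For $\alpha\ne1$ the lemma compares the Tsallis entropies of orders $\theta$ and $\alpha\theta$. When $\alpha$ is $2/3$ or $3/2$ these orders are $2$ and $3$, and the two entropies are proportional on all two-point distributions. This is the source of the two transitions in (2). Related comparisons of binary entropies are given in [9], [10]; we do not use them.

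## V. COUNTING THE ACTIVE NODES

For a node $a$, let $T(a)$ be the set of maximal elements among the active nodes strictly below $a$. The code $\phi^*$ is constant on the part of $a^\downarrow$ above $T(a)$, which is called the exterior in [1].

The exterior cannot be large. If $a$ is active, the constant value must exceed the slope of $f$ near $N(a)$. On the other hand, (3) limits the sum of the values over the exterior. By (4), these two requirements lead to the hypothesis of Lemma 4.1.

*Lemma 5.1:* Let $a$ be active or maximal. Put $M=N(a)-1$ if $a$ is active and $M=N(a)$ otherwise. If $M>0$, then $\phi^*(a)>f'(M)$ and

$$M^{1/\theta}\le\sum_{t\in T(a)}N(t)^{1/\theta}. \tag{5}$$

*[Proof in appendix]*

Hölder's inequality carries (5) from the minimal nodes to the top without any loss of constants.

*Theorem 5.1:* Let $0<\alpha<\infty$, and let $\Lambda$ be a co-tree with $n$ nodes and width $w$. Then all minimal nodes are active, and

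$$|\sigma_\alpha(\Lambda)|\ge\frac{n}{w^{\theta-1}},\qquad |\sigma_\alpha(\Lambda)|\ge n^{1/\theta}.$$

*[Proof in appendix]*

For example, under ordinary redundancy at least $2^{1-\theta}>37\%$ of the nodes of any co-tree of width two are active.

## VI. CO-TREES WITH SMALL SPECTRUM

Call a suspended co-tree with $n$ nodes *regular* if $\phi^*\le f(n+1)-f(n)$ at its top-node. Since this bound is less than $L$, the top-node is then active. Chains are regular.

Take regular co-trees $\Lambda_1,\Lambda_2$ with $N_1,N_2$ nodes. For an integer $x>N_1+N_2$, let $\Lambda(x)$ be the co-tree with $x$ nodes obtained by placing a chain above their disjoint union. Let $\xi$ be the solution of

$$\eta(N_1/\xi)+\eta(N_2/\xi)=1. \tag{6}$$

It exists, is unique, and exceeds $N_1+N_2$, because $\eta$ is increasing and $\eta(y)>y$ for $0<y<1$.

*Lemma 6.1:* There is an integer $x^*>N_1+N_2$ with $|x^*-\xi|<1$ such that $\Lambda(x^*)$ is regular and, for $N_1+N_2<x\le x^*$, the spectrum of $\Lambda(x)$ consists of $\sigma_\alpha(\Lambda_1)$, $\sigma_\alpha(\Lambda_2)$ and possibly the top-node. *[Proof in appendix]*

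We call $\Lambda(x^*)$ the *join* of $\Lambda_1$ and $\Lambda_2$. A join adds exactly one active node. Starting from a chain of $\ell$ nodes, we form two families.

- The *balanced* co-trees arise by repeatedly joining the current co-tree with a copy of itself. They have uniform branching. Table I shows the case $\alpha=\ell=1$.
- The *caterpillars* arise by repeatedly joining the current co-tree with a new chain of $\ell$ nodes.

The first family attains the exponent for $2/3\le\alpha\le3/2$, and the second attains it for the other orders.

*Theorem 6.1:* Let $0<\alpha<\infty$. There is a constant $C=C(\alpha)$ such that, for all $1\le w\le n$,

$$\max\{w,\,nw^{1-\theta}\}\le s_\alpha(n,w)\le 2w+Cnw^{1-\theta}.$$

In particular, $\min_w s_\alpha(n,w)\asymp n^{1/\theta}$. If $2/3\le\alpha\le3/2$ and $w$ is a power of two, then

$$\inf\frac{|\sigma_\alpha(\Lambda)|}{|\Lambda|}=w^{1-\theta},$$

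where the infimum is over all co-trees of width $w$. *[Proof in appendix]*

## VII. REALIZATION OF $\Gamma$-DIAGRAMS

We turn from the size of the spectrum to its shape. In this section $\alpha=1$.

The co-tree $\Lambda[k_1,\dots,k_h]$ with *uniform branching* has a top-node in level $0$, and each node in level $\nu-1$ has $k_\nu$ immediate predecessors. Put $K_0=1$, $K_\nu=k_1\cdots k_\nu$ and $X_\nu=K_0+\dots+K_{\nu-1}$. The number of nodes is $n=X_{h+1}$. A node in level $\nu$ has a left section of size $N_\nu=(n-X_\nu)/K_\nu$.

The *brackets* of [1, Section IX] are

$$[\nu,\mu]=\frac{K_\nu f(N_\nu)-K_\mu f(N_\mu)}{X_\mu-X_\nu},\qquad 0\le\nu<\mu\le h. \tag{7}$$

Let $\tau_\nu$ be the first $\mu$ that maximizes $[\nu,\mu]$. These numbers describe the spectra of all left sections at once. In the absence of ties, the active levels of a left section with top in level $\nu$ are $\nu,\tau_\nu,\tau_{\tau_\nu},\dots,h$.

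A *$\Gamma$-diagram* of height $h$ is a sequence of integers $(t_0,\dots,t_{h-1})$ with $\nu<t_\nu\le h$ such that

$$\nu\le\nu'<t_\nu\ \Longrightarrow\ t_{\nu'}\le t_\nu. \tag{8}$$

It is shown in [1] that $(\tau_\nu)$ is a $\Gamma$-diagram, and it is conjectured there that every $\Gamma$-diagram is *realized* in this way.

The brackets are slopes between points in the plane. If the ordinates of such points can be chosen freely, every diagram occurs; this is known from the study of max-slope pivot rules on a simplex [11]. Here both coordinates are determined by the same integers $k_\nu$. The conjecture is nevertheless true, but the smallest realizations can be enormous. Write $\operatorname{tow}(1)=2$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$.

*Theorem 7.1:* Every $\Gamma$-diagram of height $h\ge1$ is realized by a co-tree with uniform branching and at most $\operatorname{tow}(h+3)$ nodes, with each maximal bracket attained only once. For $h\ge3$, every realization of the diagram $(h,2,3,\dots,h)$ has $k_h>\operatorname{tow}(h-2)$. *[Proof in appendix]*

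In the last diagram, all levels are active as long as the top-node is absent. Adding the top-node makes every intermediate level inactive. For $h=3$ this is the example $\Lambda[1,2,4]$ of overshadowing in [1].

## VIII. CONCLUSIONS AND FINAL COMMENTS

Activity is not a local property, but the number of active nodes is governed by a local inequality, namely (5). Its extremal cases are equal splits in one range of orders and very unequal splits in the other two. By contrast, the nesting rule (8) is the only restriction on the shape in the case of uniform branching and $\alpha=1$.

The first bound of Theorem 5.1 has a weighted form. Give the nodes positive weights, and consider distributions whose densities with respect to the weights are non-increasing. Weight all sums accordingly, and in Lemma 5.1 subtract the weight of an active node $a$ instead of $1$. The same proof shows that the active nodes carry at least the fraction $w^{1-\theta}$ of the total weight.

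We have not determined the finer asymptotics of $n^{-1/\theta}\min_w s_\alpha(n,w)$. Nor do we know whether maximal brackets can tie under uniform branching.

## APPENDIX

*Proof of Proposition 3.1:* The divergence $D_\alpha(P\|Q)$ is quasi-convex in $P$, so its maximum over $\mathcal P$ is attained at some $U_a$. This maximum is lower semicontinuous in $Q$, so a minimizing $Q$ exists.

Write $q=\psi(\phi)$. Since $e^R=\sum_a q(a)$, it follows from (3) that the problem is to minimize $\sum_a\psi(\phi(a))$ over feasible $\phi$. The function $\psi$ is strictly decreasing and strictly convex on $J$, with $\psi'=-\psi^\alpha$. Hence the minimizer is unique.

If $\alpha<1$, extend $\psi$ by zero beyond $L$. The extension is convex and continuously differentiable. It does not change the minimum, because truncation at $L$ preserves both feasibility and the objective.

In all cases we now have a differentiable convex objective on an open set, with linear constraints. By the Kuhn–Tucker theorem, a feasible $\phi$ is optimal if and only if

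$$q(b)^\alpha=\sum_{a\ge b}\beta_a\qquad(b\in\Lambda)$$

for some $\beta_a\ge0$ that vanish at all nodes which are not tight. In a co-tree these equations have the unique solution $\beta_a=q(a)^\alpha-q(a^+)^\alpha$, with $q(a^+)=0$ for maximal $a$. The conditions on $\beta$ are therefore (ii) and (iii). The remaining assertions follow from (ii) and (1). ∎

*Proof of Lemma 4.1:* Put $\omega(z)=\eta(z^\theta)$. It suffices to prove

$$\sum_i\omega(z_i)\le1\quad\text{for every probability vector }z. \tag{9}$$

Indeed, if $\sum_i y_i^{1/\theta}<1$, we can complete the numbers $y_i^{1/\theta}$ to a probability vector with one positive entry. Then (9) gives $\sum_i\eta(y_i)<1$.

Let $A\le B$ be the numbers $\theta$ and $\alpha\theta$. Write $\langle\cdot\rangle$ for the average over $r\in[A,B]$, or for the value at $r=A$ if $A=B$. With $V_1,V_2$ independent and uniform on $[0,1]$, a direct calculation gives

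$$\omega(z)=\omega_{A,B}(z):=-AB\,\Bigl\langle\partial_r\frac{z^r}{r}\Bigr\rangle=\Pr\bigl(V_1^{1/A}V_2^{1/B}\le z\bigr). \tag{10}$$

For $0<z<1$, the last expression decreases strictly in $A$ and in $B$. Also $\omega_{2,3}(z)=3z^2-2z^3$, so that $\omega_{2,3}(z)+\omega_{2,3}(1-z)=1$.

If $\alpha\le2/3$ or $\alpha\ge3/2$, then $A=2$ and $B\ge3$. Hence $\omega\le\omega_{2,3}$, and it suffices to treat $(A,B)=(2,3)$.

If $2/3<\alpha<3/2$, then $B/A<3/2$ and $\omega(\frac12)=\frac12=\omega_{2,3}(\frac12)$. Monotonicity rules out first $A\le2$ and then $B\ge3$. Thus $2<A\le B<3$.

In both remaining cases $A\ge2$ and $\omega(\frac12)=\frac12$.

*Two entries.* We show that $F(z)=1-\omega(z)-\omega(1-z)$ is non-negative. For $(A,B)=(2,3)$ it vanishes, so assume $2<A\le B<3$. Then $F$ is twice continuously differentiable on $[0,1]$, and

$$F(0)=F'(0)=0,\qquad F''(0)=AB>0,\qquad F(\tfrac12)=F'(\tfrac12)=F'''(\tfrac12)=0.$$

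In particular $F$ is positive just to the right of $0$. Suppose that $F$ has a zero in $(0,\frac12)$. By Rolle's theorem, $F'$ has at least four zeros in $[0,\frac12]$, and $F''$ has at least three in $(0,\frac12)$. Then $F'''$ has at least three zeros in $(0,\frac12]$, and $F''''$ has at least two in $(0,\frac12)$.

By (10), $F''''=AB\langle\partial_rG_r\rangle$, where

$$G_r(z)=(r-1)(r-2)(r-3)\bigl(z^{r-4}+(1-z)^{r-4}\bigr)<0.$$

Therefore $F''''$ vanishes exactly where $\langle\partial_r\ln|G_r|\rangle$ does. For $A<B$, both conditions say that $G_A=G_B$.

Substitute $z=e^{-u}/(2\cosh u)$ with $u>0$. Then

$$z^{r-4}+(1-z)^{r-4}=2(2\cosh u)^{4-r}\cosh((4-r)u).$$

Hence $\partial_r\ln|G_r|$ is a function of $r$ alone plus

$$-\ln(2\cosh u)-u\tanh((4-r)u).$$

This is strictly decreasing in $u$. So $F''''$ has at most one zero in $(0,\frac12)$, a contradiction. Thus $F\ge0$ on $[0,\frac12]$, and by symmetry on $[0,1]$.

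*Any number of entries.* From (10),

$$\Bigl(\frac{\omega(z)}z\Bigr)'=-AB\Bigl\langle\Bigl(1-\frac1r\Bigr)z^{r-2}\Bigl(\frac1{r(r-1)}+\ln z\Bigr)\Bigr\rangle.$$

This is positive for $0<z\le\frac12$, since $r\ge2$ and $\frac12<\ln2$. In particular $\omega(z)\le z$ on $[0,\frac12]$, which proves (9) if all $z_i\le\frac12$. If instead $z_1>\frac12$, the monotonicity of $\omega(z)/z$ gives $\sum_{i\ge2}\omega(z_i)\le\omega(1-z_1)$. Then (9) follows from $F(z_1)\ge0$. ∎

*Proof of Lemma 5.1:* Put $\lambda=\phi^*(a)$, and let sums over $t$ run through $T(a)$. The sets $t^\downarrow$ are disjoint, and each $t$ is tight. All nodes of $a^\downarrow$ outside these sets, except possibly $a$, are inactive. Following successors up to $a$, we see that $\phi^*=\lambda$ on them. With

$$H(x)=\sum_t f(N(t))+\lambda\Bigl(x-\sum_tN(t)\Bigr)$$

we therefore have $\phi^*(a^\downarrow)=H(N(a))$ and $\phi^*(a^\downarrow\setminus\{a\})=H(N(a)-1)$. We claim that

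$$H(M)\le f(M),\qquad \lambda>f'(M). \tag{11}$$

If $a$ is maximal and inactive, the first inequality is (3), and $\lambda=L$.

If $a$ is active, apply (3) to the immediate predecessors of $a$. Superadditivity of $f$ gives $H(M)\le f(M)$. Since $a$ is tight, $H(M+1)=f(M+1)$. Hence

$$\lambda=H(M+1)-H(M)\ge f(M+1)-f(M)>f'(M).$$

This proves (11). As $M\ge\sum_tN(t)$, we may replace $\lambda$ by $f'(M)$ in the first inequality of (11). Rearranging gives

$$Mf'(M)-f(M)\le\sum_t\bigl(N(t)f'(M)-f(N(t))\bigr).$$

By (4) this says that $1\le\sum_t\eta(N(t)/M)$. Lemma 4.1 now gives (5). ∎

*Proof of Theorem 5.1:* Suppose that a minimal node $b$ is inactive. Let $a\ge b$ be the lowest node that is active or maximal. Then $\phi^*(a)=\phi^*(b)\le f(1)=0$. But $M\ge1$, so Lemma 5.1 gives $\phi^*(a)>f'(1)=1$. This contradiction shows that all minimal nodes are active.

Let $s(a)$ and $w(a)$ count the active and the minimal nodes in $a^\downarrow$. We prove by induction on $N(a)$ that

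$$N(a)\le s(a)\,w(a)^{\theta-1} \tag{12}$$

whenever $a$ is active or maximal. The case $M=0$ is clear. Otherwise (5), the induction hypothesis and Hölder's inequality give

$$M\le\Bigl(\sum_t s(t)^{1/\theta}w(t)^{1-1/\theta}\Bigr)^\theta\le\Bigl(\sum_ts(t)\Bigr)\Bigl(\sum_tw(t)\Bigr)^{\theta-1}\le\Bigl(\sum_ts(t)\Bigr)w(a)^{\theta-1}.$$

Now $N(a)-M=s(a)-\sum_ts(t)$, since both sides indicate whether $a$ is active. As $w(a)^{\theta-1}\ge1$, we obtain (12).

Summing over the maximal nodes gives $n\le|\sigma_\alpha|w^{\theta-1}$. Since $w\le|\sigma_\alpha|$, also $n\le|\sigma_\alpha|^\theta$. ∎

*Proof of Lemma 6.1:* For real $x>N_1+N_2$ put

$$\lambda(x)=\frac{f(x)-f(N_1)-f(N_2)}{x-N_1-N_2}.$$

By (4), $\lambda'(x)$ has the sign of $1-\eta(N_1/x)-\eta(N_2/x)$. So $\lambda$ decreases strictly up to $\xi$ and increases strictly afterwards, and $\lambda(\xi)=f'(\xi)$.

Let $x^*$ be the least integer that minimizes $\lambda$ among the integers greater than $N_1+N_2$. Then $|x^*-\xi|<1$, and $\lambda$ is decreasing on these integers up to $x^*$.

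Fix an integer $x$ with $N_1+N_2<x\le x^*$. Define $\phi$ on $\Lambda(x)$ by keeping the relativized universal codes of $\Lambda_1$ and $\Lambda_2$, and giving all new nodes the value $\min\{\lambda(x),L\}$. We check the conditions of Proposition 3.1.

Since $\xi>N_i+1$, we have

$$\min\{\lambda(x),L\}\ge f'(\xi)>f(N_i+1)-f(N_i).$$

By regularity, $\phi$ thus increases strictly from the two old top-nodes to the new chain. This gives (ii).

A new node whose left section has size $x'\le x$ satisfies (3), because $\lambda(x)\le\lambda(x')$. This gives (i).

The old active nodes remain tight. The only new node that can satisfy $\phi(a)<\phi(a^+)$ is the top-node. It does so exactly when $\lambda(x)<L$, and it is then tight. This gives (iii). Hence $\phi=\phi^*$, and the spectrum is as stated.

Finally, $\lambda(x^*+1)$ is a weighted average of $\lambda(x^*)$ and $f(x^*+1)-f(x^*)$, and it is at least $\lambda(x^*)$. So $\lambda(x^*)\le f(x^*+1)-f(x^*)$, and $\Lambda(x^*)$ is regular. ∎

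*Proof of Theorem 6.1:* The lower bound is Theorem 5.1.

A co-tree built by joins from $w$ chains of $\ell$ nodes has $w\ell+w-1$ active nodes. Every downward closed subset, regarded as a co-tree in its own right, has at most this many. This follows by induction from Lemma 6.1. Indeed, a downward closed subset of a join is either some $\Lambda(x)$ with $x\le x^*$, or a disjoint union of downward closed subsets of the two parts.

*The case $2/3\le\alpha\le3/2$.* Let $n_j$ be the size of the balanced co-tree of width $2^j$, so that $n_0=\ell$. In (6) we have $\xi=2^\theta n_j$, and so $n_{j+1}>2^\theta n_j-1$. As $2^\theta\ge4$, this gives $n_{j+1}-\frac13\ge2^\theta(n_j-\frac13)$. Hence

$$n_j\ge2^{j\theta}\bigl(\ell-\tfrac13\bigr). \tag{13}$$

For $w=2^j$, the fraction of active nodes is at most $w^{1-\theta}(\ell+1)/(\ell-\frac13)$. Letting $\ell\to\infty$ proves the last assertion of the theorem. For general $w$, choose $j$ with $2^j\le w<2^{j+1}$ and add $w-2^j$ isolated nodes.

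*The case $\alpha<2/3$ or $\alpha>3/2$.* Here $A=2$ in (10), which gives

$$\omega(z)\ge z^2,\qquad 1-\omega(z)\le(1-z^A)(1-z^B)\le AB(1-z)^2.$$

Let $n_j$ now be the size of the caterpillar of width $j$, so that $n_1=\ell$. Put $z_1=(n_j/\xi)^{1/\theta}$ and $z_2=(\ell/\xi)^{1/\theta}$. Equation (6) reads $\omega(z_2)=1-\omega(z_1)$. Therefore $z_2\le\sqrt{AB}\,(1-z_1)$, that is,

$$\xi^{1/\theta}\ge n_j^{1/\theta}+\frac{\ell^{1/\theta}}{\sqrt{AB}}.$$

Since $n_{j+1}$ is at least $\xi-1$ and at least $n_j+1$, it is at least $(\xi+n_j)/2$. By concavity of $x^{1/\theta}$,

$$n_{j+1}^{1/\theta}\ge n_j^{1/\theta}+\frac{\ell^{1/\theta}}{2\sqrt{AB}}.$$

Thus $n_w\ge(2\sqrt{AB})^{-\theta}w^\theta\ell$.

In both cases there is $c=c(\alpha)>0$ with the following property. For all $w$ and $\ell$, some co-tree of width $w$ has at least $cw^\theta\ell$ nodes, and each of its downward closed subsets has at most $w(\ell+1)$ active nodes.

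Given $n\ge w$, take $\ell=\lceil n/(cw^\theta)\rceil$. Delete maximal nodes that are not minimal, one at a time, until $n$ nodes remain. The result has width $w$ and at most $2w+c^{-1}nw^{1-\theta}$ active nodes. The choice $w=\lceil n^{1/\theta}\rceil$ gives the assertion about the minimum over $w$. ∎

*Proof of Theorem 7.1:* We first realize the diagram for the slopes

$$m(\nu,\mu)=\frac{\ln K_\mu-\ln K_\nu}{X_\mu-X_\nu},$$

which depend only on $k_1,\dots,k_\mu$. We then compare the slopes with the brackets.

*Construction.* Put $\delta_\mu=X_\mu^{-2}$. We choose $k_1,k_2,\dots$ so that the following conditions hold at stage $\mu$, where $s_\nu=m(\nu,\min\{t_\nu,\mu\})$ for $\nu<\mu$.

(a) $m(\nu,\rho)\le s_\nu-\delta_\mu$ if $\nu<\rho\le\mu$ and $\rho\ne\min\{t_\nu,\mu\}$.

(b) $s_\nu\le s_{\nu'}-\delta_\mu$ if $\nu,\nu'<\mu$ and $t_\nu>t_{\nu'}$.

(c) $|m(\nu,\rho)-\ln100|\le1-\delta_\mu$ if $\nu<\rho\le\mu$.

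The choice $k_1=100$ gives stage $1$. At any stage, (c) applied to $m(0,\mu)$ gives

$$20X_\mu^3\le e^{3X_\mu}\le K_\mu\le e^{5.61X_\mu}. \tag{14}$$

Assume stage $\mu<h$ and write $\delta=\delta_\mu$. By (14), $\delta_{\mu+1}\le\delta/(4X_{\mu+1})$.

Call $\nu<\mu$ *open* if $t_\nu>\mu$, and *closed* otherwise. By (b), there is a number $c$ such that

$$s_\nu\le c-\delta/2\ \text{ for open }\nu,\qquad s_\nu\ge c+\delta/2\ \text{ for closed }\nu,$$

with equality for at least one $\nu$. By (c), $|c-\ln100|\le1-\delta/2$. Choose $k_{\mu+1}=\lceil e^{cK_\mu}\rceil$.

For $\nu\le\mu$ we have

$$(X_{\mu+1}-X_\nu)\bigl(m(\nu,\mu+1)-c\bigr)=(X_\mu-X_\nu)\bigl(m(\nu,\mu)-c\bigr)+\ln k_{\mu+1}-cK_\mu,$$

where the first term on the right is absent for $\nu=\mu$. Using (c) and (14), we obtain

$$|m(\nu,\mu+1)-c|\le\frac{2X_\mu+1}{K_\mu}\le\frac\delta4. \tag{15}$$

This gives (c) at stage $\mu+1$.

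Let $s'_\nu$ be the new values of $s_\nu$. For closed $\nu$ we have $s'_\nu=s_\nu\ge m(\nu,\mu+1)+\delta/4$. For open $\nu$ we have $s'_\nu=m(\nu,\mu+1)\ge s_\nu+\delta/4$. This gives (a).

For (b), let $\nu,\nu'\le\mu$ with $t_\nu>t_{\nu'}$. If both are closed, nothing has changed. If only $\nu'$ is closed, (15) gives $s'_\nu\le s'_{\nu'}-\delta/4$.

In the remaining case $t_\nu>t_{\nu'}>\mu$. Then (8) forces $\nu<\nu'$, so $\nu$ is open. Since $s'_\nu$ is the weighted average of $m(\nu,\nu')$ and $s'_{\nu'}$,

$$(X_{\mu+1}-X_{\nu'})(s'_{\nu'}-s'_\nu)=(X_{\nu'}-X_\nu)\bigl(s'_\nu-m(\nu,\nu')\bigr)\ge\delta/4.$$

Hence $s'_{\nu'}-s'_\nu\ge\delta_{\mu+1}$, and the induction is complete.

*Comparison with the brackets.* We have

$$K_\nu f(N_\nu)=n\ln n-n\ln K_\nu-\varepsilon_\nu,\qquad \varepsilon_\nu=\int_{n-X_\nu}^n\Bigl(1+\ln\frac x{K_\nu}\Bigr)dx.$$

Since $n-X_\nu\ge K_\nu$, we have $0\le\varepsilon_\nu\le X_h(1+\ln n)$. By (14), $n\ge e^{3X_h}$. Using also $e^{3X}>8X^4$ for $X\ge1$, we find from (7) that

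$$\Bigl|\frac{[\nu,\mu]}n-m(\nu,\mu)\Bigr|\le\frac{X_h(1+\ln n)}n\le X_h(1+3X_h)e^{-3X_h}<\frac{\delta_h}2.$$

Condition (a) at stage $h$ now shows that $t_\nu$ is the unique maximizer of $[\nu,\cdot\,]$.

For the size, (14) gives $X_{\mu+1}\le e^{6X_\mu}$, so $16X_{\mu+1}\le2^{16X_\mu}$. As $16X_1=\operatorname{tow}(3)$, we obtain $n=X_{h+1}\le\operatorname{tow}(h+3)$.

*The lower bound.* Suppose that $h\ge3$, $\tau_0=h$, and $\tau_\nu=\nu+1$ for $1\le\nu<h$. Put $y_\nu=[\nu,\nu+1]$. The bracket $[\nu,\mu]$ is the average of $y_\nu,\dots,y_{\mu-1}$ with weights $K_\nu,\dots,K_{\mu-1}$. The assumptions therefore imply

$$y_1\ge y_2\ge\dots\ge y_{h-1}>[0,h]>\max\{y_0,[0,2]\}. \tag{16}$$

Since $k_{\nu+1}N_{\nu+1}=N_\nu-1$, we can write $y_\nu=\Delta_\nu+u_\nu$ with

$$\Delta_\nu=f(N_\nu)-f(N_\nu-1),\qquad u_\nu=(N_\nu-1)\ln k_{\nu+1}\ge0.$$

The numbers $\Delta_\nu$ decrease with $\nu$. So $y_1>y_0$ forces $u_1>0$, that is, $k_2\ge2$. Also

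$$[0,2]=\frac{y_0+k_1y_1}{1+k_1}\ge\Delta_1+\frac{u_1}2.$$

By (16), $u_\nu>u_1/2$ for $2\le\nu<h$. As $N_1-1\ge k_2\cdots k_\nu N_\nu$, it follows that

$$\ln k_{\nu+1}>\tfrac12k_2\cdots k_\nu\ln k_2\ge k_3\cdots k_\nu\ln2,$$

where an empty product is $1$. Thus $k_3>2$, and $k_{\nu+1}>2^{k_\nu}$ for $3\le\nu<h$. Therefore $k_h>\operatorname{tow}(h-2)$. ∎
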